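\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}

\title{Decoder Complexity of Chart Autoencoders via Summation by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A chart autoencoder describes a $d$-dimensional manifold in $\RR^D$ by a collection of local encoders and decoders. Schonsheck, Mahan, Klock, Cloninger and Lai proved that each decoder can be approximated uniformly by a ReLU network in which only the final matrix depends on $D$. Their proof approximates products of trapezoids, and the standard alternative builds finite element functions from minima and maxima. This note gives a proof that needs neither construction. The network is one explicit formula with two hidden layers, and its analysis is one summation by parts. It reaches accuracy $\epsilon$ with $O(\epsilon^{-d})$ units, so both logarithmic factors of the original statement disappear. We also show that the constant must depend on the Lipschitz constant of the decoder, and that the distortion bound stated for linear encoders in the same paper is false.
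\end{abstract}

\section{Introduction}

High-dimensional data are often modeled as lying on a manifold of small dimension. Chart autoencoders \cite{cae,source} cover this manifold by patches and give each patch its own latent cube. The approach is economical only if the cost of decoding a patch is governed by the intrinsic dimension $d$, with little influence from the ambient dimension $D$. The main approximation result of \cite{source}, its Theorem 4.4, says that this is so. It provides a network of accuracy $\epsilon$ with $O(\ln(1/\epsilon))$ layers and $O(\epsilon^{-d}\ln(1/\epsilon))$ units, followed by one matrix with $D$ rows and $O(\epsilon^{-d})$ columns.

The usual proofs of such a bound first choose a nonnegative partition of unity and then work to express it by ReLU units. We begin instead with a single unit that resembles the indicator of an orthant, and take its difference in each coordinate. The resulting function has small support because its terms cancel in pairs, and its translates add up to one because their sum telescopes. It may take negative values, which is harmless for the error estimate.

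This note makes two contributions:
\begin{enumerate}
\item We prove the decoder theorem, in a stronger form, with the network
\[
z\ \longmapsto\ \sum_{m\in\{0,\dots,N\}^d} w_m\,\sigma\Big(1-\sum_{k=1}^d\sigma(Nz_k-m_k)\Big),\qquad \sigma(t)=\max\{t,0\}.
\]
The whole proof is in Appendix~\ref{app:decoder}, and it invokes no outside result.
\item We give two examples concerning the constants in \cite{source}. They explain how the decoder theorem must be read and why the accompanying theorem on reach cannot be proved as stated. The main proof uses neither example.
\end{enumerate}

\paragraph{Related Work}
The proof in \cite{source} follows Yarotsky \cite{yar17}. Its partition of unity consists of products of trapezoids. It imports a deep network for approximate multiplication, applies that network $d-1$ times per grid point, and tracks the accumulated error.

The simplest earlier route known to us is Proposition 1 of Yarotsky \cite{yar18}, which interpolates by the piecewise linear spikes of the Kuhn triangulation. It already removes the logarithms, and it applies at once to vector-valued maps. Riegler, B\"uhler, Pan and B\"olcskei \cite{rbpb} work with the closed form
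\[
\sigma\big(1+\min\{y_1,\dots,y_d,0\}-\max\{y_1,\dots,y_d,0\}\big)
\]
of the spike, and Hong and Kratsios \cite{hk} use the same triangulation to reach depth $\lceil\log_2d\rceil+4$. This route has two tasks. One must check that the min--max formula yields a partition of unity, which \cite{yar18} does through the geometry of the simplices at a vertex. One must then assemble the minima and maxima from ReLU subnetworks. Our proof has no triangulation, no ordering of coordinates and no subnetworks to assemble.

For scalar $L$-Lipschitz functions there is also the short formula $\max_j\big(f(z_j)-L\|z-z_j\|_1\big)$; see, for example, \cite{bjk}. It stores the values of $f$ inside the hidden layers. Applying it to each coordinate therefore multiplies the hidden size by $D$, which is the dependence the decoder theorem excludes.

Brunck, Hertrich, Ruess, Stade and Yehudayoff \cite{two}, and independently Zimmermann \cite{zim}, recently proved that two hidden layers represent every continuous piecewise linear function. Applied to the spike, this much harder theorem also gives two hidden layers and $O(\epsilon^{-d})$ units. Thus neither our rate nor our depth is new as a statement; the contribution is the proof. The combinatorial argument in \cite{two} likewise relies on signed cancellations, among units of a form that includes ours.

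Our ingredients are classical. Localizing by applying a ReLU to a sum of univariate functions is a device used in \cite{scc}, among other places. Our unit is the Fr\'echet--Hoeffding lower bound $\sigma(u_1+\dots+u_d-d+1)$ evaluated at $u_k=1-\sigma(y_k)$. Its alternating sums are the box volumes of copula theory, which are known to be sometimes negative when $d\ge3$ \cite{nelsen}. We are not aware of an earlier use of these signed volumes to prove this approximation bound.

\section{Description of the Problem}

Let $\M\subset\RR^D$ be a $d$-dimensional manifold, $d\geq 1$. As in \cite{source}, each chart $\phi_i:U_i\to[0,1]^d$ takes values in the unit latent cube. We write $\|\cdot\|$ for the Euclidean norm, and $\|f\|_\infty$ for the supremum of $\|f(z)\|$ over the domain of $f$.

\begin{definition}[\cite{source}]
A \textbf{finite distortion embedding} of $\M$ is a finite atlas $\{(U_i,\phi_i)\}$ all of whose chart maps are bi-Lipschitz. Its \textbf{decoders} are the maps $D_i=\phi_i^{-1}:\phi_i(U_i)\to\RR^D$.
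\end{definition}

\paragraph{Approximation Bounds}
A ReLU unit applies $\sigma$ to an affine function of the preceding layer. Theorem 4.4 of \cite{source} asks, for each $\epsilon\in(0,1)$, for a network $\hat D_i$ with $\|D_i-\hat D_i\|_\infty<\epsilon$. The network may have $c\ln(1/\epsilon)$ layers and $c\epsilon^{-d}\ln(1/\epsilon)$ units, followed by a matrix of size $D\times c\epsilon^{-d}$.

Two conventions are implicit in that statement. First, the constant is written $c(d)$, but the proof in \cite{source} takes a grid of resolution $N>2^{d+1}L\sqrt d/\epsilon$, where $L$ is the Lipschitz constant of $D_i$. So $c$ also depends on $L$, and Proposition~\ref{prop:lower} shows that it must. Second, $\ln(1/\epsilon)$ has to be read as $1+\ln(1/\epsilon)$ when $\epsilon$ is near $1$, since otherwise no units would be allowed.

\section{Description of Model}

Fix an integer $N\ge1$ and let $G=\{0,\dots,N\}^d$. For a function $g$ on $\RR^d$ or $\ZZ^d$, define the mixed difference
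\[
(\Delta g)(y)=\sum_{v\in\{0,1\}^d}(-1)^{|v|}\,g(y+v),\qquad |v|=v_1+\dots+v_d .
\]

\paragraph{Hidden Layers}
Put
\begin{equation}\label{eq:psi}
\Psi(y)=\sigma\big(1-\sigma(y_1)-\dots-\sigma(y_d)\big).
\end{equation}
On input $z$, the first layer computes $\sigma(Nz_k-j)$ for $1\le k\le d$ and $0\le j\le N$. The second layer has one unit for each $m\in G$, which computes $\Psi(Nz-m)$.

\paragraph{Output Matrix}
Given vectors $x(m)\in\RR^D$ for $m\in G$, set $x=0$ on $\ZZ^d\setminus G$. The columns of the output matrix are the vectors $w_m=(\Delta x)(m)$, $m\in G$, so the network computes
\begin{equation}\label{eq:net}
\hat f(z)=\sum_{m\in G}\Psi(Nz-m)\,(\Delta x)(m).
\end{equation}
We will take $x(m)$ to be a decoded point from near $m/N$.

\paragraph{Example}
For $d=1$, the function $\Delta\Psi$ is the hat $\sigma(1-|y|)$, and \eqref{eq:net} is linear interpolation of the vectors $x(m)$. For $d=3$ we have $\Delta\Psi(-\frac12,-\frac12,-\frac12)=-\frac12$, so $\Delta\Psi$ is no longer the Kuhn spike.

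\section{Theoretical Analysis}

\paragraph{Decoder Complexity}
The following result contains Theorem 4.4 of \cite{source}. It also bounds the number of hidden weights.

\begin{theorem}\label{thm:main}
Let $D_i$ be a decoder of a finite distortion embedding of $\M$, with Lipschitz constant $L$, and put $c=(4^d\sqrt d\,L+2)^d$. For every $\epsilon\in(0,1)$ there is a ReLU network $\hat D_i:\RR^d\to\RR^D$ such that:
\begin{enumerate}
\item $\|D_i-\hat D_i\|_\infty<\epsilon$;
\item $\hat D_i$ has two hidden layers, followed by one matrix with $D$ rows and at most $c\epsilon^{-d}$ columns;
\item the hidden layers have at most $2c\epsilon^{-d}$ units and $(d+3)c\epsilon^{-d}$ nonzero parameters, and they depend only on $d$, $L$ and $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
This is proved in Appendix~\ref{app:decoder}.
\end{proof}

The number of columns has the best possible order in both $\epsilon$ and $L$. In particular, no constant depending on $d$ alone serves for all decoders.

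\begin{proposition}\label{prop:lower}
Let $L>1$ and $0<\epsilon\le(L-1)/3$. For a suitable $D$ there is a chart with a linear encoder and an $L$-Lipschitz decoder $f:[0,1]^d\to\RR^D$ with the following property. If a network approximates $f$ uniformly within $\epsilon$ and its final affine layer has $p$ inputs, then
\[
p+1\ \ge\ \frac12\Big(\frac{L-1}{3\epsilon}\Big)^d .
\]
\end{proposition}

\begin{proof}
This is proved in Appendix~\ref{app:lower}.
\end{proof}

\paragraph{Chart Reach Condition}
Theorem~\ref{thm:main} assumes finite distortion. A separate result, Theorem 4.2 of \cite{source}, offers a way to verify that assumption. Recall that the reach $\tau$ of a closed set is its distance to the set of points having more than one nearest point in it. The result asserts that a connected $d$-dimensional submanifold of diameter at most $2\tau-\delta$, $\delta>0$, has an orthogonal projection onto a $d$-dimensional subspace with lower Lipschitz constant
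\begin{equation}\label{eq:claimed}
\big(1+2(D-d)\tau/\delta\big)^{-1/2}.
\end{equation}
This fails already for hypersurfaces.

\begin{proposition}\label{prop:reach}
Let $D\geq 2$ and $U=\{u\in\RR^D:\|u\|=1,\ u_k\ge0\text{ for all }k\}$. Then $U$ has reach $1$ and diameter $\sqrt2$, and every orthogonal projection of $U$ onto a hyperplane has lower Lipschitz constant at most $D^{-1/2}$.
\end{proposition}

\begin{proof}
This is proved in Appendix~\ref{app:reach}.
\end{proof}

With $d=D-1$ and $\delta=2-\sqrt2$, the value of \eqref{eq:claimed} is $(3+\sqrt2)^{-1/2}$. This exceeds $D^{-1/2}$ for every $D\ge5$. The proof uses only projections of interior points, so it also covers the relative interior of $U$, a smooth connected submanifold, when reach is measured on the closure as in Example 1 of \cite{source}. We do not decide whether the assertion holds with some smaller constant. The decoder theorem is unaffected.

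\section{Conclusion}

The decoder bound for chart autoencoders follows from taking mixed differences of one ReLU unit. Allowing the partition of unity to change sign removes the need for multiplication networks, triangulations and networks for minima. The price is a larger dimensional constant: our error estimate carries a factor $4^d$, where \cite{source} has $2^d$ and the spike construction has a polynomial in $d$. The theorem leaves the dependence on $d$ unspecified, so this does not weaken it.

\appendix

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:decoder}

A decoder need not be defined on the whole cube, so we prove the error bound for an arbitrary domain.

\begin{theorem}\label{thm:lip}
Let $Z\subset[0,1]^d$ and let $f:Z\to\RR^D$ be $L$-Lipschitz. For every $N\ge1$, some network of the form \eqref{eq:net} satisfies $\|f-\hat f\|_\infty\le4^d\sqrt d\,L/N$.
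\end{theorem}

\begin{proof}
Let $\rho=\Delta\Psi$. Since $0\le\Psi\le1$, we have $|\rho|\le2^{d-1}$.

\emph{Support.} If $y_k\ge1$, every term $\Psi(y+v)$ of $\rho(y)$ is zero. If $y_k\le-1$, then $\Psi(y+v)$ does not depend on $v_k$, so the terms cancel in pairs. Hence $\rho$ vanishes outside $(-1,1)^d$.

\emph{Summation by parts.} Let $z\in[0,1]^d$, and let $x$ vanish outside $G$. Substituting $j=m-v$ gives
\begin{equation}\label{eq:parts}
\sum_{m\in G}\rho(Nz-m)\,x(m)=\sum_{j\in\ZZ^d}\Psi(Nz-j)\,(\Delta x)(j)=\hat f(z).
\end{equation}
The last equality holds because $\Psi(Nz-j)=0$ if some $j_k<0$, and $(\Delta x)(j)=0$ if some $j_k>N$. Now take $x$ to be the scalar indicator of $G$. For $j\in G$ we get $(\Delta x)(j)=\prod_k\mathbf 1[j_k=N]$, so \eqref{eq:parts} becomes
\begin{equation}\label{eq:one}
\sum_{m\in G}\rho(Nz-m)=\Psi(Nz_1-N,\dots,Nz_d-N)=1 .
\end{equation}

\emph{Error.} For $m\in G$, let $x(m)$ be the value of $f$ at any point of $Z$ in the box $B_m=\frac1N\big(m+(-1,1)^d\big)$, or $0$ if there is no such point. For $z\in Z$, equations \eqref{eq:parts} and \eqref{eq:one} give
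\[
f(z)-\hat f(z)=\sum_{m\in G:\ z\in B_m}\rho(Nz-m)\big(f(z)-x(m)\big).
\]
The point $z$ lies in at most $2^d$ boxes, each of diameter $2\sqrt d/N$. The sum therefore has norm at most $2^d\cdot2^{d-1}\cdot2\sqrt d\,L/N$.
\end{proof}

To obtain Theorem~\ref{thm:main}, take $f=D_i$ and $N=\lfloor4^d\sqrt d\,L/\epsilon\rfloor+1$. The error is then less than $\epsilon$, and the output matrix has $P=(N+1)^d\le c\epsilon^{-d}$ columns. The second layer has $P$ units with $d+1$ parameters each. The first has $d(N+1)\le P$ units with at most two nonzero parameters each. Both layers are determined by $d$ and $N$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Let $K=\lfloor(L-1)/(3\epsilon)\rfloor\ge1$, and list the points of $\frac1K\{0,\dots,K\}^d$ as $q_1,\dots,q_n$, where $n=(K+1)^d$. Define
\[
\beta(z)=\Big(\sigma\big(\tfrac1{2K}-\|z-q_j\|\big)\Big)_{j=1}^n,\qquad f(z)=\big(z,(L-1)\beta(z)\big)\in\RR^{d+n}.
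\]
Each coordinate of $\beta$ is $1$-Lipschitz, and at most one is nonzero at any point. If $\beta_i(z)>0$ and $\beta_j(z')>0$ with $i\ne j$, then
\[
\|\beta(z)-\beta(z')\|\le\tfrac1K-\|z-q_i\|-\|z'-q_j\|\le\|z-z'\|.
\]
Hence $\beta$ is $1$-Lipschitz and $f$ is $L$-Lipschitz. Projection onto the first $d$ coordinates inverts $f$.

The last $n$ coordinates of the network output lie in a linear subspace $V\subset\RR^n$ of dimension at most $p+1$. Those of $f(q_j)$ form the vector $\frac{L-1}{2K}e_j$, and $\frac{L-1}{2K}\ge\frac32\epsilon$. Accuracy $\epsilon$ thus forces $\operatorname{dist}(e_j,V)\le\frac23$ for all $j$, so
\[
n-\dim V=\sum_{j=1}^n\operatorname{dist}(e_j,V)^2\le\tfrac49\,n .
\]
It follows that $p+1\ge n/2$. Since $K+1>(L-1)/(3\epsilon)$, the claim follows. \qed

\subsection{Proof of Proposition \ref{prop:reach}}\label{app:reach}

Points of $U$ have nonnegative inner products and $e_1,e_2\in U$, so the diameter is $\sqrt2$. For $z\in\RR^D$, the nearest points of $U$ are those maximizing $\langle z,u\rangle$. If the coordinatewise positive part $z_+$ is nonzero, then $\langle z,u\rangle\le\langle z_+,u\rangle\le\|z_+\|$, and $z_+/\|z_+\|$ is the unique maximizer. If $z_+=0$, then $\langle z,u\rangle\le0$, so $z$ is at distance at least $1$ from $U$. The origin is at distance $1$ from every point of $U$. Hence the reach is $1$.

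Let $\pi$ be the projection onto $\nu^\perp$, where $\|\nu\|=1$, and suppose that $\|\pi(u-u')\|\ge\kappa\|u-u'\|$ on the relative interior of $U$. Letting $u'\to u$ along the sphere gives $\|\pi t\|\ge\kappa\|t\|$ for all $t\perp u$. Choose $j$ with $|\nu_j|\le D^{-1/2}$. Letting $u\to e_j$ gives the same inequality for all $t\perp e_j$. For $t=\nu-\nu_je_j$ we have $\|t\|^2=\langle t,\nu\rangle=1-\nu_j^2>0$, and therefore
\[
\|\pi t\|^2=\|t\|^2-\langle t,\nu\rangle^2=\nu_j^2\,\|t\|^2 .
\]
Thus $\kappa\le|\nu_j|\le D^{-1/2}$. \qed

\end{document}
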